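\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\oas}{o_{\rm a.s.}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Strong Gaussian Approximation for Parallel Quantile SGD under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The anytime-valid quantile inference of Cai, Hu and Wu under local differential privacy rests on an almost sure Gaussian approximation for the pooled average of a growing number of stochastic gradient descent chains. We give a short, self-contained proof of that theorem with its full range of rates. The iterates are controlled by a single second-moment bound. The chains are pooled by Jensen's inequality, so their relative lengths play no role. The binary responses are generated by exits of a Brownian motion from an interval, so we need neither a separate bound for the discontinuity of the gradient nor a strong invariance principle. The proof covers every deterministic allocation that obeys the same upper bound on the number of chains.
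\end{abstract}

\noindent\textbf{Keywords:} local differential privacy, Polyak--Ruppert averaging, quantile estimation, Skorokhod embedding, strong approximation

\section{Introduction}

Quantiles of incomes, waiting times, and other personal measurements are often monitored while the data are still arriving. Under local differential privacy, the analyst sees only reports that the owners of the records have randomized \citep{warner1965,duchi2013}. \citet{liu2023} showed that one randomized bit per record is enough to estimate a quantile by stochastic gradient descent (SGD) and to form a confidence interval at a fixed sample size. Repeated inspection calls for a confidence sequence, and an asymptotic one can be built from an almost sure coupling of the estimator with a Gaussian sample mean \citep{waudby2024}.

\citet{cai2026}, extending \citet{cai2025}, provide such a coupling. They spread the records over a growing number of SGD chains, whose dispersion estimates the limiting variance. Their main theorem states that, after $T$ records, the error of the pooled average lies within $\oas(T^{-1/2-\lambda})$ of a Gaussian sample mean, for an explicit range of $\lambda>0$.

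Earlier approximations do not cover this setting. \citet{zhu2024} treat parallel runs at a fixed time. \citet{xie2024} obtain an almost sure approximation for one chain, but require a gradient that is Lipschitz in mean square, which an indicator is not. Their proof splits the error into five terms, replaces the noise by the i.i.d.\ gradients at the true parameter, and applies a strong invariance principle. \citet{cai2026} describe two further steps for parallel quantile chains. One is a martingale bound for changes in the indicator. The other is a separate treatment of the newest chain while it catches up with the others.

Both steps can be avoided. We show that the sum of all observed gradients is negligible. The bound depends on the chain lengths only through sums of concave powers, which Jensen's inequality controls for every allocation. The estimation error is then a multiple of the martingale part of that sum, up to a negligible remainder. Given the past, each increment of this martingale takes at most two values, so the martingale can be written exactly as a Brownian motion observed at exit times. The bound on the sum of the gradients also shows that these times are nearly deterministic. We never compare the indicator at two different points.

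The individual tools have a history. Exponential Lyapunov functions and moment generating functions were used for the quantile recursion by \citet{gadat2023}, \citet{costa2021}, and \citet{chen2023}. The bound in Lemma~\ref{lem:moment} is of a known kind; the hyperbolic cosine merely shortens its proof, which ends with a recursion of the type studied by \citet{chung1954}. The weights in Lemma~\ref{lem:weights} are those of \citet{polyak1992}, bounded here by monotonicity instead of estimates for products. For one chain, the smallness of the summed gradients underlies online conformal prediction \citep{gibbs2021,angelopoulos2024}. The embedding is due to \citet{skorokhod1965} and, for martingales, \citet{strassen1967}; \citet{li2026} recently used it for weak convergence rates in stochastic approximation.

This note makes two contributions.
\begin{enumerate}
\item We prove the strong Gaussian approximation of \citet{cai2026} in full, from three short lemmas and textbook probability.
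\item We show that it needs no balancing of the chains, no lower bound on their number, and no differentiability of the distribution function away from the target quantile.
\end{enumerate}

Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:conclusion} comments on its scope.

\section{Methodology}\label{sec:method}

\subsection{Locally Private Gradients}

Let $q_\tau$ be the $\tau$-quantile of a distribution function $F$, where $0<\tau<1$, and fix a truthful-response rate $r\in(0,1]$. Let $\zeta=(\xi,W,V)$ have independent coordinates $\xi\sim F$, $W\sim\operatorname{Bernoulli}(r)$, and $V\sim\operatorname{Bernoulli}(1/2)$. A participant queried at $x$ reports the bit
\[
Y(x,\zeta)=W\ind(\xi\le x)+(1-W)(1-V).
\]
Put $p=r\tau+(1-r)/2\in(0,1)$. The gradient in equation (1) of \citet{cai2026} is $(1-p)Y-p(1-Y)$. Thus the gradient and its mean are
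\[
G(x,\zeta)=Y(x,\zeta)-p\in\{-p,1-p\},
\qquad
g(x)=\E G(x,\zeta)=r\{F(x)-\tau\}.
\]

\subsection{Parallel SGD and Its Transcript}

Independent copies $\zeta_1,\zeta_2,\ldots$ of $\zeta$ arrive one at a time, and a deterministic rule assigns each to one chain. After $T$ arrivals, $\kappa_T$ chains are open and chain $k$ has received $T_k$ records, so that $\sum_kT_k=T$. All chains start at a fixed point $x_{k,0}=x_0$. With $\zeta_{k,j}$ the $j$th record of chain $k$, the iterates and the pooled estimator are
\[
x_{k,j}=x_{k,j-1}-\eta_jG(x_{k,j-1},\zeta_{k,j}),
\qquad
\widehat q_T=\frac1T\sum_{k=1}^{\kappa_T}\sum_{j=1}^{T_k}x_{k,j}.
\]
\citet{cai2026} open chains on a fixed schedule and send each record to the first shortest chain. This is one such rule.

We also index the queries by arrival. If arrival $i$ is the $j$th record of chain $k$, write
\[
X_i=x_{k,j-1},\qquad G_i=G(X_i,\zeta_i),\qquad g_i=g(X_i).
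\]
We call $(G_i)_{i\ge1}$ the transcript. It determines all iterates and estimators. Since $X_i$ is a function of $G_1,\ldots,G_{i-1}$, the law of the transcript is specified by
\begin{equation}\label{eq:law}
\Pp(G_i=1-p\mid G_1,\ldots,G_{i-1})=p+g_i .
\end{equation}
In particular, the $G_i-g_i$ are martingale differences bounded by one in absolute value.

\section{Time-Uniform Approximation}\label{sec:theory}

We work under three conditions.
\begin{description}
\item[(B1)] $F$ is continuous and, for some number $f(q_\tau)>0$,
\[
F(x)=\tau+f(q_\tau)(x-q_\tau)+O\{(x-q_\tau)^2\}\qquad\text{as }x\to q_\tau.
\]
\item[(B2)] $\eta_j=\eta_0j^{-a}$ for $j\ge1$, where $\eta_0>0$ and $1/2<a<1$.
\item[(B3)] $\kappa_T=O(T^{1-b})$, where $1/(2a)<b\le1$.
\end{description}

\begin{theorem}[Strong Gaussian Approximation]\label{thm:main}
Assume (B1)--(B3), and let
\[
\lambda_*=\min\left\{ab-\frac12,\ \frac{b(1-a)}2\right\}>0,
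\qquad
\sigma^2=\frac{1-r^2(2\tau-1)^2}{4r^2f^2(q_\tau)}.
\]
Then there is one sequence $Z_1,Z_2,\ldots$ of i.i.d.\ $N(0,\sigma^2)$ variables for which
\[
\left|\widehat q_T-q_\tau-\frac1T\sum_{i=1}^TZ_i\right|=\oas\bigl(T^{-1/2-\lambda}\bigr)
\qquad\text{whenever }0<\lambda<\lambda_*.
\]
\end{theorem}

Theorem~\ref{thm:main} contains the strong Gaussian approximation of \citet[Theorem~5]{cai2026}. Their Assumptions (A1)--(A2) ask for a bounded Lipschitz density $f$ with $f(q_\tau)>0$, which gives (B1). Their (A3) is (B2). Their (A4) consists of (B3) with $b=1/(2a)+\nu<1$, together with restrictions on the schedule and lower bounds on $\kappa_T$ that we do not use. Their range of exponents is $0<\lambda<\lambda_q$, where
\[
\lambda_q=\min\left\{b-\frac12,\ a\nu,\ \frac{b(1-a)}2,\ \frac{ab}4\right\}.
\]
This number equals $\lambda_*$. Indeed, $a\nu=ab-1/2\le b-1/2$, and the two entries of $\lambda_*$ have average $(ab+b-1)/4\le ab/4$. The conclusion is therefore the same, under weaker hypotheses.

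\section{Proof of the Approximation}\label{sec:proof}

By translation, take $q_\tau=0$. Put $\mu=rf(q_\tau)$ and $v=p(1-p)$, so that $\sigma^2=v/\mu^2$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on any time or chain index. Since $g$ is bounded and nondecreasing, (B1) gives, for all $x\in\R$,
\begin{equation}\label{eq:g}
|g(x)-\mu x|\le Cx^2,
\qquad
c\min\{|x|,1\}\le\operatorname{sgn}(x)\,g(x)\le C|x|.
\end{equation}

\subsection{Two Bounds for a Single Chain}

In this subsection we drop the chain index and write $x_j=x_{j-1}-\eta_jU_j$. The gradient $U_j$ satisfies $|U_j|\le1$ and has conditional mean $g(x_{j-1})$ given the past.

\begin{lemma}[Second Moment]\label{lem:moment}
For every $j\ge1$, $\E x_{j-1}^2\le C\eta_j$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\cosh x-1\ge x^2/2$. Since $|\tanh(x/2)|\le\min\{|x|,1\}$, \eqref{eq:g} gives
\[
\Phi'(x)g(x)\ge c\sinh(x)\tanh(x/2)=c\,\Phi(x).
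\]
Also $\Phi''(x+h)\le e^{|h|}\{1+\Phi(x)\}$. Each $x_j$ is bounded, so Taylor's formula yields
\[
\E\Phi(x_j)\le(1-c\eta_j+C\eta_j^2)\,\E\Phi(x_{j-1})+C\eta_j^2 .
\]
Put $u_j=\E\Phi(x_j)/\eta_{j+1}$. As $a<1$, we have $\eta_j/\eta_{j+1}=1+o(\eta_j)$. Hence, for all large $j$,
\[
u_j\le(1-c\eta_j/2)u_{j-1}+2C\eta_j\le\max\{u_{j-1},4C/c\},
\]
and $(u_j)$ is bounded.
\end{proof}

\begin{lemma}[Summed Gradients]\label{lem:weights}
For every $n\ge1$ there are deterministic numbers $w_{n,1},\ldots,w_{n,n}$ with $|w_{n,j}|\le C$ and $\sum_jw_{n,j}^2\le Cn^a$ such that
\[
\left|\sum_{j=1}^nU_j-\sum_{j=1}^nw_{n,j}(U_j-\mu x_{j-1})\right|\le C .
\]
\end{lemma}

\begin{proof}
Write $\gamma_j=\mu\eta_j$ and $w_j=w_{n,j}$. Starting from $s_n=0$, define backward
\[
w_j=1-\gamma_js_j,\qquad s_{j-1}=s_j+w_j=1+(1-\gamma_j)s_j .
\]
Then $U_j-w_j(U_j-\mu x_{j-1})=\mu(s_{j-1}x_{j-1}-s_jx_j)$, so the difference in the lemma telescopes to $\mu s_0x_0$. It remains to bound $s_0$ and the weights.

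Choose $J\ge1$ such that $\gamma_j\le1$ and $1/\gamma_j-1/\gamma_{j-1}\le1/2$ for all $j>J$. We may assume $n>J$, since finitely many values of $n$ affect only $C$. For $J<j\le n$, the map $s\mapsto1+(1-\gamma_j)s$ is nondecreasing, so
\begin{align*}
0\le s_j\le2/\gamma_j&\quad\Longrightarrow\quad 0\le s_{j-1}\le2/\gamma_j-1\le2/\gamma_{j-1},\\
s_j\ge1/\gamma_j&\quad\Longrightarrow\quad s_{j-1}\ge1/\gamma_j\ge1/\gamma_{j-1}.
\end{align*}
The first implication gives $0\le s_j\le2/\gamma_j$, and hence $|w_j|\le1$, for $J\le j\le n$. The second says that $w_j\le0$ forces $w_{j-1}\le0$. So for some $m\in\{J,\ldots,n\}$, the weights are nonpositive for $J<j\le m$ and positive for $m<j\le n$. Both runs telescope:
\[
\sum_{j=J+1}^nw_j^2\le\sum_{j=J+1}^n|w_j|=(s_m-s_J)+(s_m-s_n)\le4/\gamma_n\le Cn^a .
\]
Finally, $s_0$ and $w_1,\ldots,w_J$ come from $s_J\in[0,2/\gamma_J]$ by $J$ fixed affine steps, so they are bounded uniformly in $n$.
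\end{proof}

\subsection{Pooling the Chains}

Fix $0<\lambda<\lambda_*$, and put $\rho=1/2-\lambda$ and $\theta=1-b(1-a)$. Then
\begin{equation}\label{eq:exponents}
\max\{1-ab,\ \theta/2\}<\rho<1/2<\theta .
\end{equation}
Define
\[
A_T=\sum_{i=1}^TG_i,
\qquad
Q_T=\sum_{k=1}^{\kappa_T}\sum_{j=1}^{T_k}\bigl(x_{k,j-1}^2+\eta_j\bigr).
\]
By \eqref{eq:g} and $|x_{k,j}-x_{k,j-1}|\le\eta_j$,
\begin{equation}\label{eq:linear}
\left|\mu T\widehat q_T-\sum_{i=1}^Tg_i\right|\le CQ_T,
\qquad
\sum_{i=1}^Tg_i^2\le CQ_T .
\end{equation}

\begin{lemma}[Pooled Remainders]\label{lem:pooled}
Both $Q_T$ and $A_T$ are $\oas(T^\rho)$.
\end{lemma}

\begin{proof}
Whatever the chain lengths are, Jensen's inequality and (B3) give
\begin{equation}\label{eq:jensen}
\sum_kT_k^{1-a}\le\kappa_T^{a}T^{1-a}\le CT^{1-ab},
\qquad
\sum_kT_k^{a}\le\kappa_T^{1-a}T^{a}\le CT^{\theta}.
\end{equation}
Lemma~\ref{lem:moment} and the first bound yield $\E Q_T\le CT^{1-ab}$. By \eqref{eq:exponents}, the series $\sum_m2^{-m\rho}Q_{2^m}$ has finite mean, so its terms tend to zero almost surely. Since $Q_T$ is nondecreasing, $Q_T=\oas(T^\rho)$.

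Next apply Lemma~\ref{lem:weights} with $n=T_k$ to each nonempty chain, and use \eqref{eq:g} to replace $\mu x_{k,j-1}$ by $g(x_{k,j-1})$. There are at most $Q_T/\eta_1$ nonempty chains. Adding over them and listing the terms in order of arrival gives
\[
|A_T-N_T|\le CQ_T,
\qquad
N_T=\sum_{i=1}^T\omega_{T,i}(G_i-g_i),
\]
where the $\omega_{T,i}$ are the deterministic numbers $w_{T_k,j}$. By \eqref{eq:jensen}, $\sum_i\omega_{T,i}^2\le CT^\theta$. For each fixed $T$ and $\delta>0$, the inequality of \citet{azuma1967} gives
\[
\Pp(|N_T|>\delta T^\rho)
\le2\exp\left(-\frac{\delta^2T^{2\rho}}{2\sum_i\omega_{T,i}^2}\right)
\le2\exp\bigl(-c\delta^2T^{2\rho-\theta}\bigr).
\]
This is summable in $T$ by \eqref{eq:exponents}, so $N_T=\oas(T^\rho)$ by the Borel--Cantelli lemma.
\end{proof}

\subsection{Brownian Construction of the Responses}

We use the gambler's-ruin formulas \citep[Section~7.5]{durrett2019}. A Brownian motion started at $y\in[-p,1-p]$ and stopped on reaching $\{-p,1-p\}$ ends at $1-p$ with probability $p+y$. The time taken has mean
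\begin{equation}\label{eq:exit}
(p+y)(1-p-y)=v+(1-2p)y-y^2 .
\end{equation}
Its second moment is bounded uniformly in $y$, because the time is at most that needed to move a distance one from the start.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first construct a copy of the transcript from a standard Brownian motion $B$. Let $S_0=0$. Given $G_1,\ldots,G_{i-1}$, which determine $g_i$, set
\begin{align*}
S_i&=\inf\bigl\{t\ge S_{i-1}:\ g_i+B(t)-B(S_{i-1})\in\{-p,1-p\}\bigr\},\\
G_i&=g_i+B(S_i)-B(S_{i-1}).
\end{align*}
By the strong Markov property this sequence satisfies \eqref{eq:law}. It therefore has the law of the transcript, and \eqref{eq:linear} and Lemma~\ref{lem:pooled} apply to it. Since $\sum_{i\le T}g_i=A_T-B(S_T)$, they give
\begin{equation}\label{eq:representation}
\mu T\widehat q_T=-B(S_T)+\oas(T^\rho).
\end{equation}

We now replace $S_T$ by $vT$. By \eqref{eq:exit}, the variables
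\[
D_i=S_i-S_{i-1}-v-(1-2p)G_i+g_i^2
\]
are martingale differences for the Brownian filtration at the times $S_i$, and $\E D_i^2\le C$. As $\theta>1/2$, the martingale $\sum_{i\le T}i^{-\theta}D_i$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $\sum_{i\le T}D_i=\oas(T^\theta)$. Using \eqref{eq:linear} and Lemma~\ref{lem:pooled} again,
\[
S_T-vT=\sum_{i=1}^TD_i+(1-2p)A_T-\sum_{i=1}^Tg_i^2=\oas(T^\theta).
\]
The reflection principle, applied forward and backward from time $vT$, shows that
\[
\Pp\left(\sup_{t\ge0,\ |t-vT|\le T^\theta}|B(t)-B(vT)|>\delta T^\rho\right)
\le4\exp\bigl(-\delta^2T^{2\rho-\theta}/2\bigr).
\]
This is summable for every $\delta>0$, so $B(S_T)-B(vT)=\oas(T^\rho)$. The variables
\[
Z_i=-\{B(vi)-B(v(i-1))\}/\mu
\]
are i.i.d.\ $N(0,\sigma^2)$ and do not depend on $\lambda$. Dividing \eqref{eq:representation} by $\mu T$ proves the theorem for the copy.

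To return to the original data, draw $B$ from its conditional law given the transcript. This preserves their joint law and requires only one uniform variable independent of the transcript \citep[Theorem~6.10]{kallenberg2002}. The data already contain one. Since $F$ is continuous and $G_1$ is discrete, the conditional distribution function of $\xi_1$ given $G_1$, evaluated at $\xi_1$, is uniform and independent of $(G_1,\zeta_2,\zeta_3,\ldots)$, and these variables determine the transcript.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The two entries of $\lambda_*$ correspond to the two sums in \eqref{eq:jensen}. The first bounds the accumulated curvature and initialization errors, and the second bounds the fluctuation of the summed gradients. The chain lengths enter nowhere else, which is why a newly opened chain needs no special treatment. The allocation must be deterministic for our argument, since Azuma's inequality is applied with weights that depend on those lengths.

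The consistency of the cross-chain variance estimator is a separate theorem of \citet{cai2026}, which we neither use nor reprove. Their preprint describes its argument for the Gaussian approximation only in outline, and we have not examined the proofs in the conference version \citep{cai2025}. The comparison in the introduction refers to that outline and to the argument of \citet{xie2024}.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Online conformal prediction with decaying step sizes. In \emph{Proceedings of the 41st International Conference on Machine Learning}, 2024.

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Cai et~al.(2025)]{cai2025}
L.~Cai, Q.~Hu, J.~Sun, and S.~Wu. Time-uniform and asymptotic confidence sequence of quantile under local differential privacy. In \emph{Advances in Neural Information Processing Systems}, volume~38, pages 114488--114520, 2025.

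\bibitem[Cai et~al.(2026)]{cai2026}
L.~Cai, Q.~Hu, and S.~Wu. Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338, 2026.

\bibitem[Chen et~al.(2023)]{chen2023}
L.~Chen, G.~Keilbar, and W.~B. Wu. Recursive quantile estimation: Non-asymptotic confidence bounds. \emph{Journal of Machine Learning Research}, 24(91):1--25, 2023.

\bibitem[Chung(1954)]{chung1954}
K.~L. Chung. On a stochastic approximation method. \emph{The Annals of Mathematical Statistics}, 25:463--483, 1954.

\bibitem[Costa and Gadat(2021)]{costa2021}
M.~Costa and S.~Gadat. Non asymptotic controls on a recursive superquantile approximation. \emph{Electronic Journal of Statistics}, 15, 2021. arXiv:2009.13174.

\bibitem[Duchi et~al.(2013)]{duchi2013}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Local privacy and statistical minimax rates. In \emph{Proceedings of the 54th Annual IEEE Symposium on Foundations of Computer Science}, pages 429--438, 2013.

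\bibitem[Durrett(2019)]{durrett2019}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, fifth edition, 2019.

\bibitem[Gadat and Panloup(2023)]{gadat2023}
S.~Gadat and F.~Panloup. Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm. \emph{Stochastic Processes and their Applications}, 156:312--348, 2023. arXiv:1709.03342.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{Advances in Neural Information Processing Systems}, volume~34, 2021.

\bibitem[Kallenberg(2002)]{kallenberg2002}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem[Li et~al.(2026)]{li2026}
X.~Li, J.~Liang, and Z.~Zhang. Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338, 2026.

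\bibitem[Liu et~al.(2023)]{liu2023}
Y.~Liu, Q.~Hu, L.~Ding, and L.~Kong. Online local differential private quantile inference via self-normalization. In \emph{Proceedings of the 40th International Conference on Machine Learning}, pages 21698--21714, 2023.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem[Skorokhod(1965)]{skorokhod1965}
A.~V. Skorokhod. \emph{Studies in the Theory of Random Processes}. Addison-Wesley, 1965.

\bibitem[Strassen(1967)]{strassen1967}
V.~Strassen. Almost sure behavior of sums of independent random variables and martingales. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~II, part~1, pages 315--343, 1967.

\bibitem[Warner(1965)]{warner1965}
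S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\bibitem[Waudby-Smith et~al.(2024)]{waudby2024}
I.~Waudby-Smith, D.~Arbour, R.~Sinha, E.~H. Kennedy, and A.~Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. \emph{The Annals of Statistics}, 52(6):2613--2640, 2024.

\bibitem[Xie et~al.(2024)]{xie2024}
C.~Xie, K.~Jin, J.~Liang, and Z.~Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057, 2024.

\bibitem[Zhu et~al.(2024)]{zhu2024}
W.~Zhu, Z.~Lou, Z.~Wei, and W.~B. Wu. High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346, 2024.

\end{thebibliography}
\end{document}
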